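# Exact Surrogate Duality for Convex Programs on Random Lattices

Claude

*Autonomous unpublished manuscript*

Glover's duality theorem recognizes when given surrogate constraints, together with a weighted objective, leave no duality gap. This paper asks how many such constraints are needed. The problems treated are convex except that $n$ variables lie in a random translated lattice, and their continuous relaxations are strictly feasible with finite value. For large $n$, with probability at least $1-3/n$, the gap is closed by $n^5 2^{n/2}$ surrogate constraints, whatever the numbers of original constraints and continuous variables. Helly-type theorems give $2^n$, and the new exponent cannot be lowered. For pure linear and linear minimax problems, a single geometric quantity gives both the necessary and the sufficient number, up to a factor $n^{O(\sqrt n)}$. For conical problems, $\kappa^n$ constraints close a fraction $\min\{1,\sqrt{\kappa^2-1}\}-o(1)$ of the integrality gap with high probability, and this too is sharp. A corresponding upper bound holds for random translates of the ordinary integer lattice under a volume hypothesis.

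SURROGATE duality replaces the constraints of a problem by a smaller number of their nonnegative combinations. The main theorem of GLOVER[8] treats any number of combinations along with a Lagrangean term, and shows that the gap vanishes exactly when a relative subgradient inequality holds. The theorem is a test for multipliers already in hand. It does not say whether any multipliers pass the test, other than those that reproduce all the original constraints.

For convex problems with $n$ integer variables, later work shows under a constraint qualification that $2^n$ combinations suffice. Some problems need essentially this many. The standard examples, however, depend on a precise alignment of the constraints with the integer points.

We show that when the lattice is chosen at random, the worst case over all problems falls to about the square root of this number. The objective and constraints are arbitrary convex functions, fixed before the lattice is drawn. The result comes from a criterion for the existence of gap-free multipliers. Enclose the region in which the continuous relaxation improves on the discrete optimum by a polytope, and add the number of its facets to its volume. With high probability the least such sum is, up to a polynomial factor, a sufficient number of surrogate constraints. For two basic classes of linear problems it is also necessary, up to a subexponential factor.

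## 1. THE PRIMAL PROBLEM AND THE COMPOSITE DUAL

We consider the problem

$$P:\quad \min_{x\in X} f(x),\quad\text{subject to}\quad g(x)\le 0,$$

where $g$ has $m$ components. Its value is denoted $v(0)$, and is $+\infty$ if $P$ is infeasible. For a matrix $u\ge0$ with $k$ rows and a vector $z\ge0$, put

$$s(u,z)=\inf\{f(x)+zg(x):\ x\in X,\ ug(x)\le0\}.$$

Always $s(u,z)\le v(0)$. The *composite dual* value $D_k$ is the supremum of $s(u,z)$ over all such pairs. Our principal object is

$$k^*=\text{the least }k\text{ for which some pair attains }s(u,z)=v(0).$$

The case $k=0$ is Lagrangean duality, and the identity matrix shows that $k^*\le m$.

We write $x=(t,\xi)\in R^n\times R^d$, with $n\ge2$, and take $X=\{x\in C:\ t\in S\}$, where $S$ is countable. Two assumptions are in force throughout.

(A1) $C$ is convex, its projection on the $t$-space has interior points, and $f$ and the $g_i$ are real-valued convex functions on $C$.

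(A2) Some $x\in C$ has $g(x)<0$, and the relaxed value $\ell=\inf\{f(x):x\in C,\ g(x)\le0\}$ is finite.

Our lower bounds concern two special forms, which we call *elementary*. A *pure linear* problem has $C=R^n$ and affine $f$ and $g$. A *linear minimax* problem has $C=R^{n+1}$, $f=\xi$, and $g_i=a_i(t)-\xi$ with each $a_i$ affine.

For $\ell\le\tau\le\infty$, define the convex set

$$K(\tau)=\{t:\ \text{some }x=(t,\xi)\in C\text{ has }g(x)\le0\text{ and }f(x)<\tau\}.$$

Then $v(0)\ge\tau$ if and only if $S$ misses $K(\tau)$. We call $K^*=K(v(0))$ the *improving region*.

The set $K(\ell)$ is empty. For $\tau>\ell$, mixing a strictly feasible point with a nearly optimal one gives $x^0=(t^0,\xi^0)\in C$ with

$$g(x^0)<0,\qquad f(x^0)<\tau. \tag{1}$$

These inequalities survive a small step toward any point of $C$. Hence $K(\tau)$ has interior points, and it is bounded whenever its volume is finite.

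The *enclosure number* of a nonempty convex set $K$ is

$$\Omega(K)=\inf_Q\,\{q(Q)+\operatorname{vol}Q\},$$

where $Q$ ranges over polytopes whose interior contains the closure of $K$, and $q(Q)$ is the number of facets. We put $\Omega(\emptyset)=1$. The enclosure number is nondecreasing under inclusion and makes no reference to $S$.

Two kinds of random set will be used. In both cases $C$, $f$ and $g$ are fixed before $S$ is drawn.

We say that $S$ has *density at most one* if the expected number of its points in each Borel set $A$ is at most $\operatorname{vol}A$. An example is $Z^n+b$, with $b$ uniform in the unit cube. For linear problems this translation amounts to a random change of the right-hand side.

We call $S=\Lambda+b$ a *random lattice* if $\Lambda$ is drawn from the invariant probability measure on lattices of determinant one and $b$ is uniform modulo $\Lambda$. This is mixed-integer programming after a random affine change of the integer variables (see Note 1 for a more concrete model).

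A statement holds "with probability at least $p$" if it holds on an event of at least that probability. "Large $n$" means that $n$ exceeds an absolute constant.

## 2. BACKGROUND AND PRELIMINARIES

GREENBERG AND PIERSKALLA[9] showed that one surrogate constraint suffices when the perturbation function is closed and quasiconvex. This line was continued by PENOT AND VOLLE[17] and by SUZUKI AND KUROIWA.[24] Glover's theorem[8] needs no convexity. It states that, when the values involved are finite, a pair $u,z\ge0$ satisfies $s(u,z)=v(0)$ if and only if

$$\inf\{f(x)+(z-w)g(x):\ x\in X,\ ug(x)\le0,\ g(x)\le y\}\ \ge\ v(0)-wy \tag{2}$$

for all $y$ and all $w\ge0$. KARWAN AND RARDIN[12] showed that the composite and multiple surrogate functions need not be quasiconcave. MÜLLER et al.[15] gave a convergent algorithm for the multiple surrogate dual and recorded its exactness for $k=m$.

Bounds independent of $m$ originate with DOIGNON,[7] BELL,[5] and SCARF,[20] whose results imply that $2^n-1$ constraints determine the optimum of an integer linear program. The work closest to ours is that of BAES, OERTEL, AND WEISMANTEL.[3] Under a mixed-integer Slater condition they certify optimality in a mixed-integer convex program by at most $2^n$ multiplier vectors, which can serve as the rows of $u$. BASU et al.[4] relate such certificates to the Helly numbers of other sets. AVERKOV, BASU, AND PAAT[2] show that even a constant-factor approximation of all corner polyhedra requires lattice-free sets with more than $2^{n-1}$ facets.

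Several of our tools are borrowed. The use of one multiplier vector for each facet follows reference 3. The greedy construction in Section 3 is related to the floating body algorithm of SCHÜTT.[22] The set $U(Q)$ used there is the Ulam floating body, and its comparison with ordinary caps appears in HUANG, SLOMKA, AND WERNER.[11] Its symmetrization follows a classical pattern, represented by MACBEATH[14] and by PAOURIS AND PIVOVAROV.[16] In the Euclidean case, the number $2^{n/2}$ also appears in LAARHOVEN's[13] heuristic analysis of closest vector search with preprocessing.

We use the following known facts.

I. If finitely many real-valued convex functions are nowhere simultaneously negative on a nonempty convex set, then some combination of them, with nonnegative coefficients not all zero, is nonnegative on that set.[18]

II. A closed halfspace containing the centroid of a convex body contains more than the fraction $1/e$ of its volume (GRÜNBAUM[10]).

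III. Every convex body has a sequence of successive Steiner symmetrals converging to the centered ball of the same volume. Every convex body $K$, suitably translated, satisfies $E\subset K\subset nE$ for a centered ellipsoid $E$ (John's theorem).[21]

IV. For a random lattice and a Borel set $A$, the expected number of nonzero vectors of $\Lambda$ in $A$ is $\operatorname{vol}A$. For $1\le j\le n$, the expected number of ordered, affinely independent $j$-tuples in $S\cap A$ is $(\operatorname{vol}A)^j$.

Fact IV comes from the formula of SIEGEL[23] and ROGERS:[19] the sum of a nonnegative Borel function over linearly independent $i$-tuples of $\Lambda$, for $i<n$, has mean equal to the integral of the function. Apply this with $i=j-1$ after averaging over $b$. The cases $j=1,2$ show that $|S\cap A|$ has mean and variance $\operatorname{vol}A$ when this is finite. Chebyshev's inequality then gives (compare ATHREYA[1])

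$$\Pr\{S\cap A=\emptyset\}\le 1/\operatorname{vol}A, \tag{3}$$

and (3) extends to infinite volume by passing to subsets.

Section 3 converts enclosing polytopes into surrogate constraints and bounds the enclosure number in terms of volume. It requires only density at most one. Section 4 supplies the converse for random lattices and proves the duality theorem. Section 5 determines what can be achieved with fewer constraints.

## 3. FUNDAMENTAL RESULTS FOR THE ENCLOSURE NUMBER

Say that a row vector $u\ge0$ *settles* a set $H\subset R^n$ at level $\tau$ if every $x\in C$ with $t\in H$ and $ug(x)\le0$ has $f(x)\ge\tau$. If $S$ is covered by $k$ sets, each settled at level $\tau$, the corresponding rows form a matrix with $s(u,0)\ge\tau$.

MULTIPLIER LEMMA. (a) *Let $\tau>\ell$, and let $H$ be a convex set at positive distance from $K(\tau)$. If one of the two sets is bounded, some vector settles $H$ at level $\tau$.*

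(b) *If $t\in S$ is not on the boundary of $K(\infty)$, some vector settles $\{t\}$ at level $v(0)$.*

*Proof.* (a) We may assume that $C_H=\{x\in C:t\in H\}$ is nonempty. Choose $x^0$ as in (1) and $\gamma>0$ with $g(x^0)\le-\gamma\mathbf 1$. We claim that for some $\eta>0$ the system

$$f(x)<\tau,\qquad g(x)<\eta\mathbf 1,\qquad x\in C_H$$

has no solution. Indeed, let $x$ be a solution and put $\sigma=\eta/(\eta+\gamma)$. Then $x'=(1-\sigma)x+\sigma x^0$ has $g(x')\le0$ and $f(x')<\tau$, so $t'\in K(\tau)$. Moreover,

$$t-t'=\sigma(t-t^0)=\frac{\sigma}{1-\sigma}(t'-t^0).$$

By the boundedness hypothesis this tends to zero with $\eta$, contradicting the positive distance.

Fact I now gives $(\lambda,u)\ge0$, not zero, such that

$$\lambda[f(x)-\tau]+ug(x)\ge\eta\,u\mathbf 1\quad\text{on }C_H.$$

(For $\tau=\infty$, omit the first term and take $\lambda=0$.) If $\lambda=0$, no point of $C_H$ has $ug(x)\le0$. If $\lambda>0$, every such point has $f(x)\ge\tau$.

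(b) If $t$ is outside the closure of $K(\infty)$, apply (a) with $\tau=\infty$. Otherwise $t$ is interior to $K(\infty)$, so $t=(1-\sigma)t'+\sigma t^0$ for some $t'\in K(\infty)$ and $0<\sigma<1$. Hence some point of $C$ over $t$ has $g<0$, and $v(0)$ is finite. No point over $t$ has both $f<v(0)$ and $g<0$. Fact I gives $\lambda[f-v(0)]+ug\ge0$ over $t$, and the strictly feasible point forces $\lambda>0$. ∎

THEOREM 1. *Let $S$ have density at most one. Fix $0<\epsilon<1$ and a level $\tau\in(\ell,\infty]$ for which $K(\tau)$ is bounded. With probability at least $1-\epsilon$, some $u\ge0$ with at most $2\Omega(K(\tau))/\epsilon$ rows satisfies*

$$s(u,0)\ge\min\{\tau,v(0)\}.$$

*Proof.* Choose an enclosing polytope with $q(Q)+\operatorname{vol}Q\le2\Omega(K(\tau))$. By part (a) of the lemma, the outer halfspace of each facet is settled at level $\tau$. The boundary of $K(\infty)$ has measure zero, so almost surely it contains no point of $S$. By part (b), each point of $S\cap Q$ is then settled at level $v(0)$. This uses $q(Q)+|S\cap Q|$ rows, a number whose mean is at most $2\Omega(K(\tau))$. Markov's inequality completes the proof. ∎

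To apply Theorem 1 we need good enclosing polytopes. The following construction will serve for both the upper and the lower bounds.

ENCLOSURE LEMMA. *Let $K$ be a convex body and $0<\delta<1$. There is a polytope $Q$, containing $K$ in its interior and contained in a translate of $(n+3)K$, such that*

$$q(Q)\le n+1+\delta^{-1}n\ln(n+3)$$

*and $\operatorname{vol}(Q\cap H)\le\delta\operatorname{vol}Q$ for every open or closed halfspace $H$ disjoint from $K$.*

*Proof.* Take a simplex of maximum volume in $K$. By maximality, every point of $K$ has barycentric coordinates at least $-1$. The dilate of the simplex by $n+3$ about its centroid therefore contains $K$ in its interior. Start with this dilate.

As long as some closed halfspace disjoint from $K$ holds more than the fraction $\delta$ of the current polytope, remove its interior. The body $K$ stays in the interior of what remains. After $j$ removals,

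$$\operatorname{vol}K\le e^{-\delta j}(n+3)^n\operatorname{vol}K,$$

so the process stops with $j\le\delta^{-1}n\ln(n+3)$. The assertion for open halfspaces follows by taking increasing unions. ∎

We next show that, among convex sets of given volume, the ball has nearly the largest enclosure number.

THEOREM 2. *Let $K$ be a bounded convex set of volume $V>0$, and put $M=(1+V^{2/n})^{n/2}$. Then*

$$\Omega(K)\le 8n(n+1)\ln(n+3)\,M^{1+1/n}. \tag{4}$$

*If $K$ is a ball, then $\Omega(K)\ge M$.*

*Proof.* We may take $K$ closed. Apply the enclosure lemma with

$$\delta=\frac{M^{-1-1/n}}{6(n+1)}.$$

In view of the bound on $q(Q)$, inequality (4) will follow once we show that $\operatorname{vol}Q\le M$.

Fix $\nu=e\delta\operatorname{vol}Q$. For a convex body $A$ of volume at least $\nu$, define

$$U(A)=\Big\{\nu^{-1}\!\int t\,\psi(t)\,dt:\ 0\le\psi\le1_A,\ \int\psi=\nu\Big\}.$$

This set is convex and increases with $A$.

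First, $U(Q)\subset K$. Otherwise some $t\in U(Q)$ and some vector $h$ have $ht>\max_{t'\in K}ht'$. Let $c$ be the centroid of the cap of $Q$ of volume $\nu$ in direction $h$. The indicator of this cap maximizes $\int (ht')\psi(t')\,dt'$ among admissible $\psi$, so $hc\ge ht$. The halfspace $\{t':ht'\ge hc\}$ is therefore disjoint from $K$. By Fact II it meets the cap in volume greater than $\nu/e=\delta\operatorname{vol}Q$, a contradiction.

Second, if $A'$ is a Steiner symmetral of $A$, then $\operatorname{vol}U(A')\le\operatorname{vol}U(A)$. Write $t=(p,r)$, with $r$ measured along the direction of symmetrization, and let $c(p)$ be the midpoint of the chord of $A$ over $p$. Suppose $\psi$ is admissible for $A'$ and has mean $(\bar p,\bar r)$. The two functions $\psi(p,\pm[r-c(p)])$ are admissible for $A$, and their means are $(\bar p,\bar c\pm\bar r)$ for a common number $\bar c$. Thus the chord of $U(A)$ over $\bar p$ has length at least $2|\bar r|$. It follows that each chord of $U(A')$ is no longer than the corresponding chord of $U(A)$, and integration over $\bar p$ gives the claim.

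Third, let $B$ be the centered ball with $\operatorname{vol}B=\operatorname{vol}Q$, and put

$$\theta=(1-M^{-2/n})^{1/2}=(V/M)^{1/n}.$$

Let $\omega_n$ denote the volume of the unit ball, so that $\omega_n\le2\omega_{n-1}$. A hyperplane tangent to $\theta B$ cuts from $B$ the fraction

$$\frac{\omega_{n-1}}{\omega_n}\int_\theta^1(1-r^2)^{(n-1)/2}dr\ \ge\ \frac12\int_\theta^1 r(1-r^2)^{(n-1)/2}dr=\frac{(1-\theta^2)^{(n+1)/2}}{2(n+1)}=3\delta .$$

Since $3>e$, it cuts volume at least $\nu$ from some strictly smaller concentric ball $B'$. The set $U(B')$ thus has a point on or beyond this hyperplane. Being convex and invariant under rotations, it contains $\theta B$.

By Fact III, some iterated symmetral of $Q$ contains $B'$. The three steps together give

$$V\ge\operatorname{vol}U(Q)\ge\operatorname{vol}U(B')\ge\theta^n\operatorname{vol}Q=(V/M)\operatorname{vol}Q.$$

This proves (4).

Finally, let $K$ be a centered ball of radius $r$, and let $\rho$ be the radius of a ball of volume one. The centered ball of radius $(r^2+\rho^2)^{1/2}$ has volume $M$. If $t$ lies in this ball and $ht\ge r$ for a unit vector $h$, then $|t-rh|\le\rho$. Each facet of an enclosing polytope therefore cuts off volume at most one from it, and $M\le q(Q)+\operatorname{vol}Q$. ∎

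The two theorems have an immediate consequence for the ordinary integer lattice.

COROLLARY. *Let $S=Z^n+b$, with $b$ uniform in the unit cube. Fix $0<\epsilon<1$ and $\tau>\ell$, and suppose $\operatorname{vol}K(\tau)\le\lambda^n$. Outside a set of $b$ of measure at most $\epsilon$, the condition $v(0)\le\tau$ implies*

$$k^*\le 16\,\epsilon^{-1}n(n+1)\ln(n+3)\,(1+\lambda^2)^{(n+1)/2}.$$

For fixed $\epsilon$ and $\lambda<\sqrt3$, this is exponentially smaller than $2^n$. For a random lattice the volume hypothesis will prove to be automatic, with $\lambda$ tending to one.

## 4. MULTIPLE SURROGATE CONSTRAINTS AND EXACT DUALITY

Two lemmas provide the converse to Theorem 1. The first turns multipliers back into halfspaces. The second shows that a random lattice cannot be covered by many fewer halfspaces than the enclosure number predicts.

COVERING LEMMA. *Let $P$ be elementary and $\tau>\ell$. If $u$ has $k$ rows and $s(u,z)\ge\tau$, then $S$ is covered by at most $k+1$ halfspaces disjoint from $K(\tau)$.*

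*Proof.* In the pure linear case, use the sets $\{u_jg>0\}$, where $u_j$ is a row of $u$, and the set $\{f+zg\ge\tau\}$. They cover $S$ and miss $K(\tau)$.

In the minimax case, discard zero rows and scale the others to have sum one. Row $j$ then reads $L_j(t)\le\xi$, where $L_j$ is a convex combination of the $a_i$. The weighted objective is $\xi+\beta[L_0(t)-\xi]$, with $\beta\ge0$ and $L_0$ another such combination. Given $t\in S$, set $\xi=\max_{j\ge0}L_j(t)$. This point satisfies the surrogate constraints and has weighted objective at most $\xi$, so $\xi\ge\tau$. The sets $\{L_j\ge\tau\}$ therefore cover $S$, and they miss $K(\tau)=\{\max_i a_i<\tau\}$.

In both cases each set is a halfspace or is empty, since $K(\tau)\neq\emptyset$. ∎

By way of illustration, take $S=Z^n$ and the $2^n$ functions $\sum_j\pm(t_j-\tfrac12)$ as the $a_i$. Then $K^*=\{\sum_j|t_j-\tfrac12|<n/2\}$ contains the midpoint of any two distinct 0–1 vectors. No halfspace disjoint from $K^*$ holds two of these vectors, so $k^*\ge2^n-1$. Some hypothesis on the position of the lattice is thus indispensable for an improvement of the exponent.

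DISPERSION LEMMA. *Let $n$ be large, let $K$ be a convex body of volume at most $2^n$, and let $S$ be a random lattice. With probability at least $1-n^{-2}$, every cover of $S$ by halfspaces that miss the interior of $K$ has at least $n^{-9\sqrt n}\,\Omega(K)$ members.*

*Proof.* Write $\Omega=\Omega(K)$. We may assume $\Omega>n^{9\sqrt n}$. Apply the enclosure lemma with $\delta=4n\ln(n+3)/\Omega$. Then $q(Q)\le\Omega/2$, and the definition of $\Omega$ forces $\operatorname{vol}Q\ge\Omega/2$.

The distribution of $S$ is invariant under translation, so by Fact III we may assume $E\subset K\subset nE$. Throughout this proof, lengths and inner products are those for which $E$ is the unit ball; volume keeps its original meaning. The polytope $Q$ contains the origin and has diameter at most $R=2n(n+3)$. Put $Q'=(1-1/n)Q$. Then $\operatorname{vol}Q'\ge\Omega/8$, and hence $\delta\operatorname{vol}Q'\ge1$.

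We first reduce the halfspaces to a finite list of caps. Let $\beta(h)=\max_{t\in K}ht$, so that $\beta(h)\ge1$ for unit vectors $h$. Choose a $1/(3nR)$-net of the unit sphere with at most $(9nR)^n\le n^{4n}$ members. For each $h'$ in the net, put

$$A_{h'}=(1-1/n)\{t\in Q:\ h't>\beta(h')\}.$$

By the enclosure lemma, $\operatorname{vol}A_{h'}\le\delta\operatorname{vol}Q'$.

A halfspace $H$ missing the interior of $K$ lies in $\{t:ht\ge\beta(h)\}$ for some unit vector $h$. Let $h'$ be a nearest member of the net. For $t\in H\cap Q'$, the point $t'=t/(1-1/n)$ belongs to $Q$ and has $ht'\ge\beta(h)+1/n$. Replacing $h$ by $h'$ changes each side by at most $1/(3n)$, so $h't'>\beta(h')$. Consequently

$$H\cap Q'\subset A_{h'}. \tag{5}$$

Now mark each point of $S\cap Q'$ independently with probability $p=n^{-5\sqrt n}/(\delta\operatorname{vol}Q')$. Put $j=\lceil\sqrt n\,\rceil$ and

$$\mu=p\operatorname{vol}Q'=n^{-5\sqrt n}/\delta\ \ge\ n^{4\sqrt n}/[4n\ln(n+3)].$$

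Fact IV gives three estimates.

(i) The number of marked points has mean and variance $\mu$. It is at least $\mu/2$, except with probability at most $4/\mu$.

(ii) No $A_{h'}$ contains $j$ affinely independent marked points, except with probability at most $n^{4n}n^{-5j\sqrt n}\le n^{-n}$.

(iii) Distinct points of $S$ are more than $1/4$ apart, except with probability at most $\operatorname{vol}(E/4)\le2^{-n}$.

The exceptional probabilities total less than $n^{-2}$. Outside these exceptions, the marked points of each $A_{h'}$ lie in a ball of radius $R$ within an affine subspace of dimension less than $\sqrt n$. Balls of radius $1/8$ about them are disjoint. Comparing volumes in that subspace bounds their number by

$$(1+8R)^{\sqrt n}\le n^{3\sqrt n}.$$

By (5), no admissible halfspace holds more marked points than this. The size of a cover is therefore at least

$$\frac{\mu}{2n^{3\sqrt n}}=\frac{n^{-8\sqrt n}\,\Omega}{8n\ln(n+3)}\ge n^{-9\sqrt n}\,\Omega .$$

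This conclusion concerns $S$ alone, so it holds with the stated probability after the marks are forgotten. ∎

Our main theorem follows.

DUALITY THEOREM. *Let $n$ be large, let $S$ be a random lattice, and assume* (A1) *and* (A2). *Each of the following holds with probability at least $1-3/n$.*

(a) (Sufficiency.) *The gap can be closed with*

$$k^*\le4n^2\,\Omega(K^*)\qquad\text{and}\qquad k^*\le n^5\,2^{n/2}.$$

(b) (Necessity.) *If $P$ is elementary, then*

$$k^*+1\ge n^{-10\sqrt n}\,\Omega(K^*).$$

(c) (Sharpness.) *For a suitable linear minimax problem depending only on $n$,*

$$k^*\ge n^{-10\sqrt n}\,2^{n/2}.$$

*Proof.* Let $\bar\tau=\sup\{\tau\ge\ell:\operatorname{vol}K(\tau)\le n\}$. Because the level sets are defined by a strict inequality, $\operatorname{vol}K(\bar\tau)\le n$. For every $\tau>\bar\tau$, inequality (3) gives $\Pr\{v(0)\ge\tau\}\le1/n$. Hence

$$\Pr\{v(0)>\bar\tau\}\le1/n. \tag{6}$$

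If $v(0)=\ell$, a Lagrange multiplier for the relaxation, which exists by (A2) and Fact I, gives $k^*=0$. Since then $\Omega(K^*)=1$, both (a) and (b) hold. It remains to treat the outcomes with $\ell<v(0)\le\bar\tau$.

For $V\le n$, the number $M$ of Theorem 2 satisfies $M\le n2^{n/2}$ and $M^{1/n}<2$. Thus, for large $n$,

$$\Omega(K(\bar\tau))\le\tfrac12n^42^{n/2}<2^n.$$

Theorem 1, with $\tau=\bar\tau$ and $\epsilon=1/n$, yields the second bound in (a).

The other bounds involve the random level $v(0)$, so we must treat all levels at once. Divide $(\ell,\bar\tau]$ into the intervals

$$I_i=\{\tau\in(\ell,\bar\tau]:\ 2^i\le\Omega(K(\tau))<2^{i+1}\},\qquad 0\le i<n.$$

For fixed $\tau\in I_i$, Theorem 1 shows that the following statement has probability at least $1-n^{-2}$: some $u$ with at most $2^{i+2}n^2$ rows has $s(u,0)\ge\min\{\tau,v(0)\}$. The statement becomes stronger as $\tau$ increases. By passage to a monotone limit, it holds simultaneously for all $\tau\in I_i$ with the same probability bound. Summing over $i$ gives a failure probability of at most $1/n$. Taking $\tau=v(0)$ proves the first bound in (a). Together with (6) and the preceding paragraph, the total failure probability is at most $3/n$.

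Now let $P$ be elementary. For fixed $\tau\in I_i$, apply the covering lemma and then the dispersion lemma to the closure of $K(\tau)$. With probability at least $1-n^{-2}$, every pair with $s(u,z)\ge\tau$ has $k+1\ge2^in^{-9\sqrt n}$. This statement becomes stronger as $\tau$ decreases, so it too holds simultaneously on $I_i$. Sum over $i$, use (6), and take $\tau=v(0)$. Since $2^i>\Omega(K^*)/2$, this proves (b).

For (c), choose finitely many Euclidean unit vectors $h_i$ such that

$$(1-1/n)|t|\le\max_i h_it\le|t|\quad\text{for all }t,$$

and consider the problem

$$\min\ \xi,\quad\text{subject to}\quad h_it-\xi\le0\ \text{ for all }i,\quad t\in S. \tag{7}$$

Here $\ell=0$. Let $\rho$ again be the radius of a ball of volume one. For $\theta>0$, the set $K(\theta\rho)$ contains an open ball of volume $\theta^n$ and has volume at most $4\theta^n$. Theorem 2 and Markov's inequality give

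$$\Omega(K(\theta\rho))\ge(1+\theta^2)^{n/2},\qquad \Pr\{v(0)<\theta\rho\}\le4\theta^n. \tag{8}$$

Take $\theta^n=1/(4n)$, so that $(1+\theta^2)^{n/2}\ge2^{n/2}/(4n)$. By (8) and the two lemmas, with probability at least $1-1/n-n^{-2}$,

$$k^*+1\ge n^{-9\sqrt n}\,2^{n/2}/(4n).$$

This implies (c) for large $n$. ∎

Thus, in the setting of the theorem and whenever $P$ is feasible, Glover's inequality (2) has with high probability a solution with at most $n^52^{n/2}$ rows. The dual value is attained, even when the primal value is not. For elementary problems, parts (a) and (b) locate the number of rows at which (2) first becomes solvable:

$$\ln(k^*+1)=\ln\Omega(K^*)+O(\sqrt n\,\ln n).$$

Some restriction on $P$ is needed in (b) (see Note 2).

The theorem also lowers the exponent in the bound of Bell and Scarf when the lattice is random.

COROLLARY. *Under the hypotheses of the duality theorem, let $P$ be pure linear. With probability at least $1-3/n$, all but at most $(n+1)(n^52^{n/2}+1)$ of its original constraints can be deleted without changing its value.*

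*Proof.* Take a gap-free pair from (a). The affine functions on $R^n$ form a space of dimension $n+1$. By Carathéodory's theorem for cones, $zg$ and each component of $ug$ are nonnegative combinations of at most $n+1$ of the $g_i$. Retain these constraints. Any $t\in S$ satisfying them has $ug(t)\le0$ and $zg(t)\le0$, and hence $f(t)\ge s(u,z)=v(0)$. ∎

## 5. SURROGATE DUALITY UNDER A LIMIT ON THE NUMBER OF CONSTRAINTS

Call $P$ *conical* if there are a point $\bar t$ and a bounded set $K_1$ such that

$$K(\tau)=\bar t+(\tau-\ell)K_1\quad\text{for all finite }\tau>\ell.$$

This holds for a linear problem whose relaxation has a unique optimal solution at which every constraint is tight, as in a corner relaxation with positive reduced costs. Problem (7) is an example.

For corner problems in arbitrary position, $2^{n-1}$ halfspaces guarantee no positive fraction of the integrality gap $v(0)-\ell$.[2] On a random lattice, every exponential rate of growth guarantees a definite fraction.

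RESTRICTED DUALITY THEOREM. *Fix $\kappa>1$ and $\eta>0$, and put*

$$k=\lfloor\kappa^n\rfloor,\qquad\gamma=\min\{1,\sqrt{\kappa^2-1}\}.$$

*Let $S$ be a random lattice. Uniformly over conical problems satisfying* (A1) *and* (A2), *with probability tending to one as $n\to\infty$,*

$$D_k-\ell\ge(\gamma-\eta)[v(0)-\ell].$$

*For problem* (7), *with probability tending to one, also $D_k-\ell\le(\gamma+\eta)[v(0)-\ell]$.*

*Proof.* Scale $f$ so that $\operatorname{vol}K_1=1$, and fix $\theta$ with $\max\{0,\gamma-\eta\}<\theta<\gamma$. The set $K(\ell+\theta)$ has volume $\theta^n$. Apply Theorems 1 and 2 at this level with $\epsilon=1/n$. The number of rows used is $O(n^3\ln n)(1+\theta^2)^{n/2}$, which is eventually below $k$. Hence $D_k\ge\min\{\ell+\theta,v(0)\}$ with probability at least $1-1/n$.

By (3), $v(0)-\ell\le n^{1/n}$ with probability at least $1-1/n$. When both events occur,

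$$D_k-\ell\ge\theta n^{-1/n}[v(0)-\ell].$$

Since $n^{1/n}\to1$, the first assertion follows.

For the second, we may assume $\gamma+\eta<1$. Fix $\theta$ with $\gamma<\theta<\gamma+\eta$. Then $1+\theta^2>\kappa^2$, so (8) eventually gives

$$\Omega(K(\theta\rho))>n^{9\sqrt n}(k+1).$$

The covering and dispersion lemmas imply $D_k\le\theta\rho$ with probability at least $1-n^{-2}$. Again by (8), $v(0)\ge(4n)^{-1/n}\rho$ with probability at least $1-1/n$. As $\ell=0$ and $(4n)^{1/n}\to1$, the proof is complete. ∎

The fraction $\gamma$ reaches one at $\kappa=\sqrt2$, in agreement with the duality theorem. Half of the integrality gap is closed asymptotically at $\kappa=\sqrt5/2\approx1.118$.

## 6. CONCLUSIONS

For convex programs satisfying (A1) and (A2) on a random lattice, multipliers that meet Glover's condition exist with high probability once $2^{n/2+o(n)}$ surrogate constraints are allowed, and no smaller exponent serves for all problems. For pure linear and linear minimax problems, the enclosure number of the improving region gives the requirement problem by problem, up to a subexponential factor. For conical problems, the guaranteed share of the integrality gap is determined at every exponential rate.

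These are existence results, and we make no claim about the effort needed to find the multipliers. For random translates of a fixed lattice we have obtained an exponential saving only under the volume hypothesis of Section 3. Whether that hypothesis can be removed is left open.

## NOTES

1. One random congruence can take the place of the random lattice in part (a) of the duality theorem. Let $p$ be prime. Choose $r\in\{0,\dots,p-1\}^n$, $r_0\in\{0,\dots,p-1\}$, and $b\in[0,1]^n$ uniformly and independently, and put
$$S=p^{-1/n}\big(b+\{c\in Z^n:\ rc\equiv r_0 \bmod p\}\big).$$
Suppose $K(\tau)$ is bounded for finite $\tau$. Then (a) holds with probability at least $1-4/n$ for all sufficiently large $p$, depending on the problem.

   Indeed, $S$ has density at most one, and only (6) used more than this. If $\bar\tau<\infty$, the set $A=\bigcap_{\tau>\bar\tau}K(\tau)$ is bounded and convex, with volume at least $n$. For large $p$, the points of the grid $p^{-1/n}(b+Z^n)$ in $A$ correspond to distinct residue vectors. Given $b$, they therefore belong to $S$ pairwise independently. The expected number that do so tends to $\operatorname{vol}A$, uniformly in $b$. Chebyshev's inequality gives (6) with $2/n$ in place of $1/n$.

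2. Part (b) can fail when there are many continuous variables. BEN-TAL AND NEMIROVSKI[6] approximate the cone $|t|\le\xi$ to relative accuracy $1/n$ by $O(n\ln n)$ linear inequalities with auxiliary variables. A formulation of this kind has few constraints to begin with, although its improving region is nearly a ball.

## REFERENCES

1. J. S. ATHREYA, "Random Affine Lattices," *Contemp. Math.* **639**, 169–174 (2015).
2. G. AVERKOV, A. BASU, AND J. PAAT, "Approximation of Corner Polyhedra with Families of Intersection Cuts," *SIAM J. Optim.* **28**, 904–929 (2018).
3. M. BAES, T. OERTEL, AND R. WEISMANTEL, "Duality for Mixed-Integer Convex Minimization," *Math. Programming* **158**, 547–564 (2016).
4. A. BASU, M. CONFORTI, G. CORNUÉJOLS, R. WEISMANTEL, AND S. WELTGE, "Optimality Certificates for Convex Minimization and Helly Numbers," *Opns. Res. Letters* **45**, 671–674 (2017).
5. D. E. BELL, "A Theorem Concerning the Integer Lattice," *Studies in Appl. Math.* **56**, 187–188 (1977).
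6. A. BEN-TAL AND A. NEMIROVSKI, "On Polyhedral Approximations of the Second-Order Cone," *Math. Opns. Res.* **26**, 193–205 (2001).
7. J.-P. DOIGNON, "Convexity in Cristallographical Lattices," *J. Geometry* **3**, 71–85 (1973).
8. F. GLOVER, "Surrogate Constraint Duality in Mathematical Programming," *Opns. Res.* **23**, 434–451 (1975).
9. H. J. GREENBERG AND W. P. PIERSKALLA, "Surrogate Mathematical Programming," *Opns. Res.* **18**, 924–939 (1970).
10. B. GRÜNBAUM, "Partitions of Mass-Distributions and of Convex Bodies by Hyperplanes," *Pacific J. Math.* **10**, 1257–1261 (1960).
11. H. HUANG, B. A. SLOMKA, AND E. M. WERNER, "Ulam Floating Bodies," *J. London Math. Soc.* **100**, 425–446 (2019).
12. M. H. KARWAN AND R. L. RARDIN, "Searchability of the Composite and Multiple Surrogate Dual Functions," *Opns. Res.* **28**, 1251–1257 (1980).
13. T. LAARHOVEN, "Sieving for Closest Lattice Vectors (with Preprocessing)," in *Selected Areas in Cryptography 2016*, Springer, 2017.
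14. A. M. MACBEATH, "An Extremal Property of the Hypersphere," *Proc. Cambridge Philos. Soc.* **47**, 245–247 (1951).
15. B. MÜLLER, G. MUÑOZ, M. GASSE, A. GLEIXNER, A. LODI, AND F. SERRANO, "On Generalized Surrogate Duality in Mixed-Integer Nonlinear Programming," *Math. Programming* **192**, 89–118 (2022).
16. G. PAOURIS AND P. PIVOVAROV, "A Probabilistic Take on Isoperimetric-Type Inequalities," *Advances in Math.* **230**, 1402–1422 (2012).
17. J.-P. PENOT AND M. VOLLE, "Surrogate Programming and Multipliers in Quasi-Convex Programming," *SIAM J. Control Optim.* **42**, 1994–2003 (2004).
18. R. T. ROCKAFELLAR, *Convex Analysis*, Section 21, Princeton University Press, Princeton, N.J., 1970.
19. C. A. ROGERS, "Mean Values over the Space of Lattices," *Acta Math.* **94**, 249–287 (1955).
20. H. E. SCARF, "An Observation on the Structure of Production Sets with Indivisibilities," *Proc. Nat. Acad. Sci. U.S.A.* **74**, 3637–3641 (1977).
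21. R. SCHNEIDER, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.
22. C. SCHÜTT, "Floating Body, Illumination Body, and Polytopal Approximation," in *Convex Geometric Analysis*, Cambridge University Press, Cambridge, 1999.
23. C. L. SIEGEL, "A Mean Value Theorem in Geometry of Numbers," *Ann. of Math.* **46**, 340–347 (1945).
24. S. SUZUKI AND D. KUROIWA, "Necessary and Sufficient Constraint Qualification for Surrogate Duality," *J. Optim. Theory Appl.* **152**, 366–377 (2012).
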